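# A Short Proof of the Convergence Rate for Multivariate Additive Models Based on Tucker Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Liu, Lian and Huang (2024) on the least squares estimator of a multivariate additive model whose spline coefficients form a tensor of low Tucker rank. The original proof uses the metric entropy of Grassmann manifolds and Dudley's integral, and the shortest alternatives known to us use a product of four nets. We replace these tools by one lemma, proved in two displays: a sub-Gaussian matrix remains sub-Gaussian, up to an explicit prefactor, after multiplication by a contraction that may depend on it arbitrarily. Applying the lemma to the three Tucker factors and then to the core gives the full theorem with explicit constants. No covering number, chaining or union bound is needed. The oracle property of the penalized estimator follows from the same estimate.

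**Keywords:** Additive models; Least squares; Splines; Sub-Gaussian errors; Tucker decomposition.

## 1 Introduction

The error of least squares in a linear model is easy to analyze. All candidate fits lie in a fixed subspace, so only the projection of the noise onto that subspace matters, and a chi-squared calculation controls it. Under a rank constraint the relevant subspace is chosen by the data, and one usually turns to empirical process theory. We show that for Tucker ranks the chi-squared calculation is still enough.

Consider the multivariate additive model

$$
y_{il}=\mu_l+\sum_{j=1}^p f_{jl}(x_{ij})+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,q, \tag{1}
$$

where $x_{ij}\in[0,1]$, $\int_0^1 f_{jl}=0$, and $p$ and $q$ may grow with $n$. Expanding each $f_{jl}$ in $K$ splines produces a $p\times K\times q$ array of coefficients. Liu, Lian and Huang (2024), henceforth LLH, proposed to fit this array subject to Tucker ranks $(r_1,r_2,r_3)$. Their main theorem says that the stochastic error is then of order $\sqrt{df/n}$, where

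$$
df=r_1r_2r_3+r_1(p-r_1)+r_2(K-r_2)+r_3(q-r_3).
$$

The present paper makes three contributions.

- First, we give an elementary proof of this theorem (Theorem 1). It allows diverging ranks and dimensions, correlated sub-Gaussian errors, intercepts, and coefficients that are only approximately of low rank. Its probabilistic tools are Markov's inequality and the moment generating functions of the normal and chi-squared laws.
- Second, the proof gives a finite-sample bound with explicit constants, and approximation error $p\sqrt q\,K^{-d}$ in place of $pqK^{-d}$.
- Finally, we derive the second theorem of LLH, on variable selection, from the same estimate (Theorem 2).

Our tensor notation is that of Kolda and Bader (2009). For arrays of equal size, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is the associated norm. For functions, $\|\cdot\|$ is the norm of $L^2[0,1]$. The matrix $\mathbf T_{(k)}$ has the mode-$k$ fibers of $\mathbf T$ as its columns, and the mode-$k$ product is defined by

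$$
(\mathbf T\times_k\mathbf U)_{(k)}=\mathbf U\mathbf T_{(k)}. \tag{2}
$$

A *contraction* is a matrix of operator norm at most one.

Section 2 describes the estimator, compares our argument with earlier ones, and states the rate. Section 3 treats the penalized estimator, and Section 4 concludes. The Appendix contains all proofs and a table of notations.

## 2 Low-rank estimation of multivariate additive models

### 2.1 Spline basis for the component functions

Divide $[0,1]$ into $K'$ equal intervals and put $K=K'+t-1$. Let $B_1,\dots,B_{K+1}$ be the B-splines of fixed order $t$, scaled to sum to $\sqrt{K+1}$. Each is nonnegative and supported on at most $t$ of the intervals (Schumaker, 2007). As in LLH, the working basis is $\mathbf b=(b_1,\dots,b_K)^{\mathrm T}$ with $b_k=B_k-\int_0^1B_k$.

A tensor $\mathbf D=(d_{jkl})$ represents the functions $\sum_k d_{jkl}b_k$. Let $\mathbf z_i\in\mathbb R^{pK}$ list the values $b_k(x_{ij})$, ordered so that the $l$-th entry of $\mathbf D_{(3)}\mathbf z_i$ is $\sum_{j,k}d_{jkl}b_k(x_{ij})$.

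### 2.2 Least squares under a Tucker constraint

Let $1\le r_1\le p$, $1\le r_2\le K$ and $1\le r_3\le q$. Write $\mathcal D=\mathcal D(r_1,r_2,r_3)$ for the set of tensors

$$
\mathbf D=\mathbf S\times_1\mathbf A\times_2\mathbf B\times_3\mathbf C, \tag{3}
$$

where the core $\mathbf S$ is $r_1\times r_2\times r_3$ and the factors are $p\times r_1$, $K\times r_2$ and $q\times r_3$. This is the closed set defined by $\operatorname{rank}\mathbf D_{(k)}\le r_k$, $k=1,2,3$. The estimator is any

$$
(\widehat{\boldsymbol\mu},\widehat{\mathbf D})\in\operatorname*{arg\,min}_{\boldsymbol\mu\in\mathbb R^q,\ \mathbf D\in\mathcal D}\ \sum_{i=1}^n\|\mathbf y_i-\boldsymbol\mu-\mathbf D_{(3)}\mathbf z_i\|^2, \tag{4}
$$

where $\mathbf y_i=(y_{i1},\dots,y_{iq})^{\mathrm T}$. The estimated functions are $\widehat f_{jl}=\sum_k\widehat d_{jkl}b_k$.

### 2.3 Relation to earlier proofs

Like LLH, we start from the basic inequality of least squares. The whole difficulty is then to bound $\langle\mathbf W,\boldsymbol\Delta\rangle/\|\boldsymbol\Delta\|$, where $\mathbf W$ is a noise tensor and $\boldsymbol\Delta$ is a low-rank tensor that depends on $\mathbf W$.

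LLH do this with the entropy bounds of Szarek (1982) and Dudley's integral. Covering numbers for Tucker tensors also appear in Rauhut et al. (2017). Chaining can be avoided by using a net at a single scale, as in Zhang and Xia (2018), Han et al. (2022), Lebeau et al. (2025), and Qin and Chen (2026). In the form given by Han et al., this is the simplest earlier route we know. It takes nets for the core and the three factors, bounds their sizes by a volume estimate, controls and absorbs the discretization error, and applies a union bound over the product net. Lemma 1 below replaces all of these steps.

For rank-one test tensors, proofs without nets are known. Zhivotovskiy (2024) and Aden-Ali (2025) use the PAC-Bayesian variational principle. Two other works are closest to ours. Liu, Power and Chen (2025) bound the operator norm of a matrix one side at a time, using moment generating functions averaged over spheres. Their bounds already have the form used here, a sub-Gaussian bound multiplied by a prefactor exponential in the dimension. Dartois and McKenna (2026) bound the injective norm of a tensor through moments, by induction on the modes. Rank-one bounds do not give Theorem 1 directly: when all ranks equal $r$, passing through the nuclear norm yields $r^2(p+K+q)$ in place of $df$.

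Thus the idea of treating one mode at a time is not new. Neither is the linearization of a squared norm by an auxiliary Gaussian vector, which we take from Hsu et al. (2012). What we add is a way to remove a whole matrix factor in one step. For a fixed matrix $\mathbf T$, the product $\mathbf U\mathbf T$ lies in a fixed linear space however $\mathbf U$ is chosen, and the dimension of that space is at most the number of entries of $\mathbf U$. Each factor can therefore be handled as a linear model.

### 2.4 Rate of convergence

We use three of the five assumptions of LLH, keeping their labels and naming the constants.

**(A2)** For some constants $0<\kappa\le L<\infty$, the event $\Omega_n$ that all eigenvalues of $n^{-1}\sum_i(1,\mathbf z_i^{\mathrm T})^{\mathrm T}(1,\mathbf z_i^{\mathrm T})$ lie in $[\kappa,L]$ satisfies $P(\Omega_n)\to1$.

**(A3)** The error vectors $\boldsymbol\epsilon_i=(\epsilon_{i1},\dots,\epsilon_{iq})^{\mathrm T}$ are independent of one another and of the predictors. For a constant $\sigma>0$, $\mathbb E\,e^{\boldsymbol\eta^{\mathrm T}\boldsymbol\epsilon_i}\le e^{\sigma^2\|\boldsymbol\eta\|^2/2}$ for all $\boldsymbol\eta\in\mathbb R^q$.

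**(A5)** For a constant $c_0$, a nonrandom tensor $\mathbf D_0=(d_{0jkl})\in\mathcal D$ satisfies $\sup_x|f_{jl}(x)-\sum_kd_{0jkl}b_k(x)|\le c_0K^{-d}$ for all $j,l$.

The other two assumptions of LLH concern the density of the predictors (A1) and smoothness of order $d$ of the components (A4). They motivate (A2) and (A5), but the proof does not use them. Nor does it need $K\to\infty$.

**Theorem 1** *Assume (A2), (A3) and (A5). For every $u>0$, with probability at least $P(\Omega_n)-e^{-u}$,*

$$
\|\widehat{\mathbf D}-\mathbf D_0\|\le\frac{2\sqrt L}{\kappa}\left\{\sigma\sqrt{\frac{32(5\,df+u)}{n}}+c_0\,p\sqrt q\,K^{-d}\right\}. \tag{5}
$$

*Consequently,*

$$
\|\widehat{\mathbf D}-\mathbf D_0\|=O_p\big(\sqrt{df/n}+p\sqrt q\,K^{-d}\big),\qquad
\sum_{j,l}\|\widehat f_{jl}-f_{jl}\|^2=O_p\big(df/n+p^2qK^{-2d}\big).
$$

**Remark 1** *Since $\sqrt q\le q$, this contains Theorem 1 of LLH. The smaller approximation term comes only from summing squares over the responses, and their argument could give it as well.*

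**Remark 2** *Suppose that $\mathbf D_0$ in (A5) is only within distance $\xi$ of $\mathcal D$. Then (5) holds with $(1+2L/\kappa)\xi$ added to its right side. This recovers the approximately low-rank extension in Remark 2 of LLH.*

## 3 Low-rank estimation combined with variable selection

Suppose now that only the first $s\ge r_1$ predictors are active, so that $f_{jl}=0$ and $d_{0jkl}=0$ for $j>s$. Let $df_s$ denote $df$ with $p$ replaced by $s$. Write $\mathbf D_j$ for the $K\times q$ slice $\mathbf D_{j\cdot\cdot}$, write $\mathbf Z_j$ for the $n\times K$ matrix with rows $\mathbf b(x_{ij})^{\mathrm T}$, and put $\mathbf Y=(y_{il})$. The penalized criterion of LLH is

$$
\Big\|\mathbf Y-\mathbf 1\boldsymbol\mu^{\mathrm T}-\sum_{j=1}^p\mathbf Z_j\mathbf D_j\Big\|^2+n\sum_{j=1}^pp_\lambda\big(\|\mathbf Z_j\mathbf D_j\|/\sqrt n\big),\qquad \boldsymbol\mu\in\mathbb R^q,\ \mathbf D\in\mathcal D. \tag{6}
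$$

Here $p_\lambda$ is the SCAD penalty (Fan and Li, 2001) or the MCP (Zhang, 2010), with fixed shape parameter $a$. We use only the following properties, which both have:

$$
p_\lambda(0)=0,\qquad p_\lambda(x)\ge\lambda x/2\ \text{ on }[0,\lambda],\qquad p_\lambda\text{ is constant on }[a\lambda,\infty). \tag{7}
$$

**Theorem 2** *Assume (A3) and (A5), and assume (A2) for the first $s$ predictors only. Suppose that*

$$
\frac{\log p+df_s}{n}+s^2qK^{-2d}=o(\lambda^2),\qquad \lambda^2=o\Big(\min_{j\le s}\sum_l\|f_{jl}\|^2\Big).
$$

*Let $(\breve{\boldsymbol\mu},\breve{\mathbf D})$ solve (4) under the restriction $\mathbf D_j=\mathbf 0$ for all $j>s$. With probability tending to one, it is a local minimizer of (6). Moreover, with $\breve f_{jl}=\sum_k\breve d_{jkl}b_k$,*

$$
\|\breve{\mathbf D}-\mathbf D_0\|^2+\sum_{j,l}\|\breve f_{jl}-f_{jl}\|^2=O_p\big(df_s/n+s^2qK^{-2d}\big).
$$

**Remark 3** *This contains Theorem 2 of LLH. Their bound on the noise associated with an inactive predictor carries a factor $\sqrt{Kq}$ that does not appear in their final display. Our proof avoids this factor by using the low rank of each slice $\mathbf D_j$.*

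## 4 Conclusion

The rate $\sqrt{df/n}$ for Tucker-constrained least squares follows from the calculation for a linear model, carried out once for each factor and once for the core. The additive structure enters only through the design and the approximation error, so Lemma 2 below is equally available for other regression problems with a Tucker constraint.

The argument does rely on the factors being contractions, with a core whose norm is that of the tensor. A CP decomposition cannot in general be normalized in this way while keeping its core diagonal, and we make no claim about that case.

## Appendix: Proofs

Say that a random array $\mathbf W$ is $\mathrm{SG}(v,m)$, where $v>0$ and $m\ge0$, if

$$
\mathbb E\,e^{\langle\mathbf W,\mathbf T\rangle}\le2^{m/2}\,e^{v\|\mathbf T\|^2/2}\qquad\text{for every nonrandom }\mathbf T.
$$

This property is unaffected by rearranging the entries of $\mathbf W$ into a matrix or a vector.

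**Lemma 1** *Let the $I\times J$ matrix $\mathbf W$ be $\mathrm{SG}(v,m)$. Let $\mathbf U$ be a random $I\times\rho$ contraction, which may depend on $\mathbf W$ in any way. Then $\mathbf U^{\mathrm T}\mathbf W$ is $\mathrm{SG}(2v,m+I\rho)$.*

**Proof.** Fix $\mathbf T\in\mathbb R^{\rho\times J}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{I\times J}$ onto the nonrandom subspace $\{\mathbf M\mathbf T:\mathbf M\in\mathbb R^{I\times\rho}\}$, whose dimension is at most $I\rho$. This subspace contains $\mathbf U\mathbf T$, and $\|\mathbf U\mathbf T\|\le\|\mathbf T\|$. Hence

$$
\langle\mathbf U^{\mathrm T}\mathbf W,\mathbf T\rangle=\langle\Pi\mathbf W,\mathbf U\mathbf T\rangle\le\frac{\|\Pi\mathbf W\|^2}{4v}+v\|\mathbf T\|^2 .
$$

Let $\mathbf G$ be an $I\times J$ standard normal matrix independent of $\mathbf W$. Integrating first over $\mathbf G$, and then in the opposite order, gives

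$$
\mathbb E\,e^{\|\Pi\mathbf W\|^2/(4v)}=\mathbb E\,e^{\langle\mathbf W,\Pi\mathbf G\rangle/\sqrt{2v}}\le2^{m/2}\,\mathbb E\,e^{\|\Pi\mathbf G\|^2/4}\le2^{(m+I\rho)/2},
$$

because $\mathbb E\,e^{\chi_k^2/4}=2^{k/2}$. The two displays together prove the claim. □

**Lemma 2** *Let the $I_1\times I_2\times I_3$ tensor $\mathbf W$ be $\mathrm{SG}(v,0)$. Let $\mathcal D$ be the set of tensors of this size of the form (3), where $1\le r_k\le I_k$, and put $\nu=r_1r_2r_3+\sum_kr_k(I_k-r_k)$. For every $u>0$, with probability at least $1-e^{-u}$,*

$$
\langle\mathbf W,\boldsymbol\Delta\rangle\le\sqrt{32v(5\nu+u)}\;\|\boldsymbol\Delta\|\qquad\text{for all }\boldsymbol\Delta\in\mathcal D-\mathcal D. \tag{8}
$$

**Proof.** It suffices to prove the inequality for one arbitrary random $\boldsymbol\Delta\in\mathcal D-\mathcal D$. Indeed, we may take $\boldsymbol\Delta$ to be the first violator in a fixed dense sequence, and zero if there is none.

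For a tensor of the form (3), $\operatorname{rank}\mathbf D_{(k)}\le\operatorname{rank}\mathbf S_{(k)}$. So $\boldsymbol\Delta_{(k)}$ has rank at most $\rho_k=2\min(r_k,\ r_1r_2r_3/r_k)$. Apply Gram–Schmidt to its columns and pad with zero columns to obtain an $I_k\times\rho_k$ contraction $\mathbf U_k$ with $\mathbf U_k\mathbf U_k^{\mathrm T}\boldsymbol\Delta_{(k)}=\boldsymbol\Delta_{(k)}$. Write $\mathbf T^\circ=\mathbf T\times_1\mathbf U_1^{\mathrm T}\times_2\mathbf U_2^{\mathrm T}\times_3\mathbf U_3^{\mathrm T}$. Then $\langle\mathbf W,\boldsymbol\Delta\rangle=\langle\mathbf W^\circ,\boldsymbol\Delta^\circ\rangle$ and $\|\boldsymbol\Delta^\circ\|=\|\boldsymbol\Delta\|$.

Using (2), apply Lemma 1 successively with $\mathbf U_1,\mathbf U_2,\mathbf U_3$. Apply it a fourth time to the column $\operatorname{vec}\mathbf W^\circ$, with the contraction $\operatorname{vec}\boldsymbol\Delta^\circ/\|\boldsymbol\Delta^\circ\|$ and the convention $0/0=0$. It follows that the scalar

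$$
\zeta=\langle\mathbf W,\boldsymbol\Delta\rangle/\|\boldsymbol\Delta\|\quad\text{is}\quad\mathrm{SG}(16v,m),\qquad m=\sum_kI_k\rho_k+\rho_1\rho_2\rho_3 .
$$

We have $I_k\rho_k=(I_k-r_k)\rho_k+r_k\rho_k\le2r_k(I_k-r_k)+2r_1r_2r_3$ and $\rho_1\rho_2\rho_3\le8r_1r_2r_3$, so $m\le14\nu$. For $x>0$, Markov's inequality applied to $e^{x\zeta/(16v)}$ gives

$$
P(\zeta>x)\le2^{7\nu}e^{-x^2/(32v)}\le e^{5\nu-x^2/(32v)} .
$$

Take $x^2=32v(5\nu+u)$. □

**Proof of Theorem 1.** Condition on predictors for which $\Omega_n$ holds. Let $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^{\mathrm T}/n$ and $\bar{\mathbf z}=n^{-1}\sum_i\mathbf z_i$. For a tensor $\mathbf T$, let $\Phi\mathbf T$ be the $n\times q$ matrix with rows $(\mathbf T_{(3)}(\mathbf z_i-\bar{\mathbf z}))^{\mathrm T}$. For any vector $\mathbf w$, (A2) places $\sum_i(\mathbf w^{\mathrm T}(\mathbf z_i-\bar{\mathbf z}))^2=\min_c\sum_i(c+\mathbf w^{\mathrm T}\mathbf z_i)^2$ between $\kappa n\|\mathbf w\|^2$ and $Ln\|\mathbf w\|^2$. Therefore

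$$
\kappa n\|\mathbf T\|^2\le\|\Phi\mathbf T\|^2\le Ln\|\mathbf T\|^2. \tag{9}
$$

Minimizing over $\boldsymbol\mu$ reduces (4) to minimizing $\|\mathbf H\mathbf Y-\Phi\mathbf D\|^2$ over the closed set $\mathcal D$, and by (9) a minimizer exists.

Let $\mathbf E=(\epsilon_{il})$, and let $\mathbf R$ have entries $\sum_jf_{jl}(x_{ij})-(\mathbf D_{0(3)}\mathbf z_i)_l$. Then $\mathbf H\mathbf Y=\Phi\mathbf D_0+\mathbf H(\mathbf E+\mathbf R)$, and (A5) gives $\|\mathbf R\|\le c_0\sqrt{nq}\,pK^{-d}$. Put $\boldsymbol\Delta=\widehat{\mathbf D}-\mathbf D_0$. Since $\widehat{\mathbf D}$ fits at least as well as $\mathbf D_0$, and $\mathbf H\Phi\boldsymbol\Delta=\Phi\boldsymbol\Delta$,

$$
\kappa n\|\boldsymbol\Delta\|^2\le\|\Phi\boldsymbol\Delta\|^2\le2\langle\mathbf E+\mathbf R,\Phi\boldsymbol\Delta\rangle\le2\langle\Phi^*\mathbf E,\boldsymbol\Delta\rangle+2\sqrt{Ln}\,\|\mathbf R\|\,\|\boldsymbol\Delta\|, \tag{10}
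$$

where $\Phi^*$ is the adjoint of $\Phi$. By (A3), $\mathbf E$ is $\mathrm{SG}(\sigma^2,0)$, so by (9), $\Phi^*\mathbf E$ is $\mathrm{SG}(\sigma^2Ln,0)$. Lemma 2 shows that, with probability at least $1-e^{-u}$,

$$
\langle\Phi^*\mathbf E,\boldsymbol\Delta\rangle\le\sigma\sqrt{32Ln(5\,df+u)}\;\|\boldsymbol\Delta\|.
$$

Substituting this in (10) proves (5). The first rate follows because $df\ge1$.

For the functions, recall that centering does not increase the $L^2$ norm. By the Cauchy–Schwarz inequality and $\int B_k\le t\sqrt{K+1}/K'$,

$$
\|\mathbf w^{\mathrm T}\mathbf b\|^2\le\int\Big(\sum_kw_kB_k\Big)^2\le\sqrt{K+1}\sum_kw_k^2\int B_k\le t(t+1)\|\mathbf w\|^2. \tag{11}
$$

Hence $\sum_{j,l}\|\widehat f_{jl}-f_{jl}\|^2\le2t(t+1)\|\boldsymbol\Delta\|^2+2c_0^2pqK^{-2d}$, which gives the second rate.

For Remark 2, repeat the argument with $\mathbf D_0$ replaced by a nearest point of $\mathcal D$. By (A2), this increases $\|\mathbf R\|$ by at most $\sqrt{Ln}\,\xi$, which adds $2L\xi/\kappa$ to the bound. The triangle inequality adds a further $\xi$. □

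**Proof of Theorem 2.** As in LLH, we compare a nearby tensor with the one obtained by setting its inactive slices to zero. That operation preserves $\mathcal D$, since it only sets rows of $\mathbf A$ in (3) to zero.

The restricted problem is (4) with $s$ predictors, so Theorem 1 gives the stated rates, and these are $o_p(\lambda^2)$. Put $\mathbf F=\mathbf Y-\mathbf E$ and $\breve{\mathbf F}=\mathbf 1\breve{\boldsymbol\mu}^{\mathrm T}+\sum_{j\le s}\mathbf Z_j\breve{\mathbf D}_j$. We claim that, with probability tending to one,

(i) $\|\mathbf Z_j\breve{\mathbf D}_j\|>a\sqrt n\,\lambda$ for all $j\le s$;

(ii) $\|\mathbf F-\breve{\mathbf F}\|<\sqrt n\,\lambda/8$;

(iii) $\langle\mathbf E,\mathbf Z_j\mathbf D_j\rangle\le(\sqrt n\,\lambda/8)\,\|\mathbf Z_j\mathbf D_j\|$ for all $j>s$ and all $\mathbf D\in\mathcal D$.

For (i), on $\Omega_n$ inequality (11) gives

$$
n^{-1}\|\mathbf Z_j\breve{\mathbf D}_j\|^2\ge\kappa\|\breve{\mathbf D}_j\|^2\ge\frac{\kappa}{t(t+1)}\sum_l\|\breve f_{jl}\|^2 .
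$$

The last sum is at least $\frac12\sum_l\|f_{jl}\|^2-o_p(\lambda^2)$, uniformly in $j\le s$. Now use the upper condition on $\lambda$.

For (ii), define $\Phi$ and $\mathbf R$ as in the previous proof, using the first $s$ predictors. Then

$$
\mathbf F-\breve{\mathbf F}=\mathbf H\mathbf R-\Phi(\breve{\mathbf D}-\mathbf D_0)-(\mathbf I-\mathbf H)\mathbf E .
$$

The first two terms have norm $o_p(\sqrt n\,\lambda)$ by (A5) and (9). So does the third, because $\mathbb E\|(\mathbf I-\mathbf H)\mathbf E\|^2\le\sigma^2q\le\sigma^2df_s$.

For (iii), condition on the predictors. Let the $n\times K$ matrix $\mathbf V_j$ consist of an orthonormal basis of the column space of $\mathbf Z_j$, padded with zero columns. Put $\mathbf T=\mathbf V_j^{\mathrm T}\mathbf Z_j\mathbf D_j$. Then $\mathbf V_j^{\mathrm T}\mathbf E$ is $\mathrm{SG}(\sigma^2,0)$, and

$$
\langle\mathbf E,\mathbf Z_j\mathbf D_j\rangle=\langle\mathbf V_j^{\mathrm T}\mathbf E,\mathbf T\rangle,\qquad\|\mathbf T\|=\|\mathbf Z_j\mathbf D_j\|.
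$$

By (3), $\mathbf D_j=\mathbf B\mathbf M\mathbf C^{\mathrm T}$ for some $r_2\times r_3$ matrix $\mathbf M$. Thus $\mathbf T$ is a $1\times K\times q$ tensor of the form (3) with ranks $(1,r_2,r_3)$, for which $\nu\le df_s$. Apply Lemma 2 to each $j>s$ with $u=\log p+\sqrt n\,\lambda$. The lower condition on $\lambda$ implies $n\lambda^2\to\infty$ and $5\,df_s+u=o(n\lambda^2)$. Hence for large $n$, (iii) fails with probability at most $pe^{-u}=e^{-\sqrt n\lambda}$, which tends to zero.

Suppose that (i)–(iii) hold. Let $(\boldsymbol\mu,\mathbf D)\in\mathbb R^q\times\mathcal D$, and set

$$
\mathbf F'=\mathbf 1\boldsymbol\mu^{\mathrm T}+\sum_{j\le s}\mathbf Z_j\mathbf D_j,\qquad \mathbf N=\sum_{j>s}\mathbf Z_j\mathbf D_j,\qquad h=\sum_{j>s}\|\mathbf Z_j\mathbf D_j\|.
$$

If $(\boldsymbol\mu,\mathbf D)$ is close enough to $(\breve{\boldsymbol\mu},\breve{\mathbf D})$, then $h\le\sqrt n\,\lambda$, and the strict inequalities (i) and (ii) also hold for $\mathbf D$ and $\mathbf F'$. Since $\mathbf F'$ is a feasible fit in the restricted problem, $\|\mathbf Y-\mathbf F'\|\ge\|\mathbf Y-\breve{\mathbf F}\|$. Together with (ii) and (iii), this gives

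$$
\|\mathbf Y-\mathbf F'-\mathbf N\|^2\ge\|\mathbf Y-\mathbf F'\|^2-2\langle\mathbf E+\mathbf F-\mathbf F',\mathbf N\rangle\ge\|\mathbf Y-\breve{\mathbf F}\|^2-\sqrt n\,\lambda h/2 .
$$

By (7) and (i), the penalty terms with $j\le s$ are unchanged, while those with $j>s$ increase in total by at least $\sqrt n\,\lambda h/2$. The criterion (6) at $(\boldsymbol\mu,\mathbf D)$ is therefore at least its value at $(\breve{\boldsymbol\mu},\breve{\mathbf D})$. □

## Appendix: Table of notations

| Symbol | Meaning |
|---|---|
| $n,\ p,\ q,\ s$ | numbers of observations, predictors, responses and active predictors |
| $K,\ t,\ d$ | basis size, spline order and approximation exponent |
| $\mathcal D$ | tensors with Tucker ranks at most $(r_1,r_2,r_3)$ |
| $\mathcal D-\mathcal D$ | differences of two such tensors |
| $\kappa,\ L,\ \sigma,\ c_0$ | constants in (A2), (A3) and (A5) |
| $\mathbf Y,\ \mathbf E,\ \mathbf R$ | $n\times q$ matrices of responses, errors and approximation errors |
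| $\mathbf H,\ \Phi$ | centering matrix and centered design operator |
| $\mathrm{SG}(v,m)$ | sub-Gaussian bound with variance proxy $v$ and prefactor $2^{m/2}$ |
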